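# A SHORT PROOF OF CONVERGENCE FOR ITERATIVE VALUE-GUIDED TILTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative Value-Guided Tilting (IVT) fine-tunes a masked diffusion model in $J$ phases, each of which fits a critic and distills a reweighted denoiser. Its convergence theorem consists of a recursion for the denoising error and a Kullback–Leibler bound of order $\varepsilon^{2^{-J}}$, where $\varepsilon$ bounds the approximation errors. We give a short, self-contained proof of both statements that uses neither Girsanov's theorem nor Pinsker's inequality. Jensen's inequality shows that the denoising error controls total variation linearly, and a single test function compares the soft values of the target with those of the model. The argument needs one assumption fewer than the original, gives a smaller right-hand side in the recursion, and yields the order $\varepsilon$, which is optimal.

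## 1 INTRODUCTION

Masked diffusion models generate a sequence by revealing its tokens one after another with a learned denoiser (Austin et al., 2021; Sahoo et al., 2024; Shi et al., 2024). Given a base distribution $p^{\mathrm{base}}$, a reward $r$ and a strength $A>0$, reward fine-tuning seeks a model for the endpoint of the path

$$p^a \propto p^{\mathrm{base}}\,\mathrm e^{ar},\qquad a\in[0,A]. \tag{1}$$

The IVT algorithm (Anonymous, 2026) follows this path in $J$ phases. Theorem 5.1 of that paper bounds the denoising error $E_{j+1}$ in terms of $E_j$, $\sqrt{E_j}$ and the fitting errors of phase $j$. It concludes that the final KL divergence is $\mathcal O(\varepsilon^{2^{-J}})$.

The main difficulty is that the critic is trained on samples of the current model. Even a perfect critic therefore computes conditional expectations under the wrong law. The original proof compares the two families of conditional laws by Pinsker's inequality, and returns to $E_j$ through the KL chain rule and Girsanov's theorem. This costs a square root in every phase.

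We avoid comparing conditional laws. The residual of a conditional expectation is orthogonal to every function of the conditioning variables. Testing it against a sign bounds the value mismatch by the total variation between the two *unconditional* laws, and that distance is at most $E_j$.

Our contributions are the following.

- We prove Theorem 5.1 of Anonymous (2026) in full, including its explicit recursion (Corollary 4.2). The proof consists of two short lemmas and a bound on the fitting errors. It invokes no result of that paper.
- The same proof removes the assumption involving the constant $C_5$ and replaces $\varepsilon^{2^{-J}}$ by $\varepsilon$ (Theorem 4.1). No larger exponent is possible (Remark 4.3).

Section A says which ingredients come from earlier work, and discusses the related total variation bound of Chemaou et al. (2026). The proofs are in Section B.

**Notation.** Sequences have length $L$, the finite clean vocabulary is $\bar{\mathsf V}$, and the mask token is $\mathsf m$. Products and ratios of vectors are taken entrywise, and $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ are the Euclidean product and norm. We set $\log_+=\max\{\log,0\}$ and $\Psi(v,v')=v\log(v/v')-v+v'\ge0$. For probability vectors $\mu,\nu$, let $\mathrm{TV}(\mu,\nu)=\sum(\mu-\nu)_+$. Then

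$$|\langle\mu-\nu,\phi\rangle|\le(\max\phi-\min\phi)\,\mathrm{TV}(\mu,\nu),\qquad \mathrm{TV}(\mu,\nu)\le\langle\mu,\log_+(\mu/\nu)\rangle. \tag{2}$$

The first inequality holds because the positive and negative parts of $\mu-\nu$ have equal mass. The second follows from $1-1/z\le\log z$.

## 2 PRELIMINARIES ON MASKED DIFFUSION MODELS

Let $\alpha$ be an absolutely continuous, non-increasing schedule with $\alpha_0=1$ and $\alpha_1=0$, and put $\eta_t=-\dot\alpha_t/(1-\alpha_t)$. The corrupted sequence $X_t$ is obtained from $X_0\in\bar{\mathsf V}^L$ by masking each position independently with probability $1-\alpha_t$.

A *context* is a triple $u=(t,z,\ell)$, where $z$ is a partially masked sequence with $z^\ell=\mathsf m$. A *denoiser* $\mathbf s$ assigns to each context, measurably, a probability vector $\mathbf s(\cdot\mid u)$ on $\bar{\mathsf V}$. The exact denoiser of a law $\mu$ on $\bar{\mathsf V}^L$ is

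$$\mathbf d^\mu(y\mid t,z,\ell)=\mathbb P(X_0^\ell=y\mid X_t=z),\qquad X_0\sim\mu .$$

**The sampler.** Generation starts from the fully masked sequence at $t=1$ and runs down to $t=0$ in continuous time. In state $z$, it writes $y$ at a masked position $\ell$ with rate $\eta_t\,\mathbf s(y\mid t,z,\ell)$. The law $q$ of the final sequence is the *output law* of $\mathbf s$. As in the original theorem, time is not discretized.

Summing over $y$ shows that each masked position is revealed at rate $\eta_t$, whatever the state. The reveal times $\tau_1,\dots,\tau_L$ are thus independent, with

$$\mathbb P(\tau_\ell\le t)=\exp\Big(-\int_t^1\eta_v\,\mathrm dv\Big)=1-\alpha_t .$$

Given these times, the tokens are drawn from $\mathbf s$ in decreasing order of $\tau_\ell$. For $x\in\bar{\mathsf V}^L$, let $U_\ell(x)$ be the context $(\tau_\ell,z,\ell)$ in which $z$ is $x$ with the positions $\{k:\tau_k\le\tau_\ell\}$ masked. Then

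$$q(x)=\mathbb E\prod_{\ell=1}^L\mathbf s\big(x^\ell\mid U_\ell(x)\big). \tag{3}$$

**Weighted losses as expectations.** Under $\mathbb P_\mu$, draw independently $X\sim\mu$, the times $\tau_1,\dots,\tau_L$, and a uniform position $I$. Set $U=U_I(X)$ and $Y=X^I$. Given $\tau_\ell=t$, the other positions are masked independently with probability $1-\alpha_t$, and the density of $\tau_\ell$ is $-\dot\alpha_t=\eta_t\,\mathbb P(X_t^\ell=\mathsf m)$. Hence, for any function $\phi(u,y)$ and with $X_0\sim\mu$,

$$\|\phi\|_\mu:=L\,\mathbb E_\mu|\phi(U,Y)|=\int_0^1\eta_t\,\mathbb E\Big[\sum_{\ell:\,X_t^\ell=\mathsf m}\big|\phi\big((t,X_t,\ell),X_0^\ell\big)\big|\Big]\mathrm dt. \tag{4}$$

Every loss in the convergence theorem has this form.

Given $U=(t,z,\ell)$, the sequence $X$ has law $\mu$ conditioned to agree with the visible tokens of $z$. This is also the law of $X_0$ given $X_t=z$. In particular, $Y$ has conditional law $\mathbf d^\mu(\cdot\mid U)$. On the other hand, the law of $(U,Y)$ given $X$ does not depend on $\mu$. These two facts and the Cauchy–Schwarz inequality give, respectively,

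$$\|\phi\|_\mu=\big\|\langle\mathbf d^\mu,|\phi|\rangle\big\|_\mu,\qquad \|\phi\|_\mu\le C\|\phi\|_\nu\ \text{ if }\mu\le C\nu,\qquad \|\phi\|_\mu\le\sqrt{L\,\|\phi^2\|_\mu}. \tag{5}$$

Here and below, a bracket involving a denoiser sums over $y$ at a fixed context.

**Lemma 2.1.** *Let $p$ be a law on $\bar{\mathsf V}^L$ and let $q$ be the output law of a denoiser $\mathbf s$. Then*

$$\max\{\mathrm{KL}(p\,\|\,q),\ \mathrm{TV}(p,q)\}\le\|\log(\mathbf d^p/\mathbf s)\|_p .$$

See Section B.1 for the proof.

## 3 ITERATIVE VALUE-GUIDED TILTING

**An exact tilting step.** Fix $b\ge0$ and a weight $w:\bar{\mathsf V}^L\to[\mathrm e^{-b},\mathrm e^b]$. The *value* of a law $\mu$, which is the exponential of its conditional soft value, is

$$f^\mu(u,y)=\mathbb E_\mu[w(X)\mid U=u,\,Y=y]\in[\mathrm e^{-b},\mathrm e^b].$$

We set $f^\mu(u,y)=1$ when no sequence in the support of $\mu$ agrees with $(u,y)$. For a positive function $g(u,y)$, define the reweighted denoiser

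$$\mathsf T_g\mathbf s=\frac{\mathbf s\,g}{\langle\mathbf s,g\rangle}.$$

If $p^+\propto p\,w$, then $\mathbb P_{p^+}$ has density proportional to $w(X)$ with respect to $\mathbb P_p$. Bayes' rule therefore gives the identity of Wan et al. (2026):

$$\mathbf d^{p^+}(y\mid u)=\frac{\mathbb E_p[w(X)\mathbf 1_{\{Y=y\}}\mid U=u]}{\mathbb E_p[w(X)\mid U=u]}=(\mathsf T_{f^p}\mathbf d^p)(y\mid u). \tag{6}$$

The next lemma bounds the effect of taking this step with an inexact denoiser and the value of another law.

**Lemma 3.1.** *For all laws $p,q$ on $\bar{\mathsf V}^L$ and every denoiser $\mathbf s$,*

$$\Big\|\log\frac{\mathsf T_{f^p}\mathbf d^p}{\mathsf T_{f^q}\mathbf s}\Big\|_p\le\mathrm e^{2b}\Big(\|\log(\mathbf d^p/\mathbf s)\|_p+8bL\,\mathrm{TV}(p,q)\Big).$$

See Section B.2 for the proof.

**The algorithm.** Fix a grid $0=a_0<\dots<a_J=A$, and write $\delta_j=a_{j+1}-a_j$ and $p_j=p^{a_j}$. Phase $j$ starts from a denoiser $\mathbf s_j$ with output law $q_j$. Let $f_j$ be the value of $q_j$ for the weight $w=\mathrm e^{\delta_jr}$. IVT fits a positive critic $g_j$ to $f_j$, forms the teacher $\tilde{\mathbf s}_j=\mathsf T_{g_j}\mathbf s_j$, and fits $\mathbf s_{j+1}$ to this teacher. The symbols correspond to the original ones as follows.

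| Here | $p_j$ | $q_j$ | $\mathbf d^{p_j}$ | $\mathbf s_j$ | $\tilde{\mathbf s}_j$ | $f_j$ | $g_j$ |
|---|---|---|---|---|---|---|---|
| Anonymous (2026) | $p_0^{a_j}$ | $p_0^{\theta_j}$ | $\mathbf d^{a_j}$ | $\mathbf d^{\theta_j}$ | $\widetilde{\mathbf d}^{a_{j+1}}$ | $\exp h^{\theta_j}$ | $\exp h^{\varphi_j}$ |

## 4 CONVERGENCE ALONG THE TILT PATH

The denoising error at level $a_j$ is

$$E_j=\|\log(\mathbf d^{p_j}/\mathbf s_j)\|_{p_j}.$$

By (4) and the first identity in (5), this quantity and assumptions H1–H4 below are exactly those of Anonymous (2026). Assumption H5 collects the ratio conditions in the statement of their theorem, except the one involving $C_5$. Conditions indexed by $j$ are required for $0\le j<J$.

**Approximation assumptions**

**H1** (Reward). $|r|\le B_r<\infty$.

**H2** (Initialization). $E_0\le\varepsilon_0$.

**H3** (Critic). $\|\Psi(f_j,g_j)\|_{q_j}\le\varepsilon_{C,j}$ and $\|(f_j-g_j)^2\|_{q_j}\le\varepsilon_{C,j}^2$.

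**H4** (Distillation). $\big\|\mathrm{KL}(\tilde{\mathbf s}_j\,\|\,\mathbf s_{j+1})\big\|_{q_j}\le\varepsilon_{M,j}$ and $\big\|\,|\tilde{\mathbf s}_j-\mathbf s_{j+1}|_2^2\,\big\|_{q_j}\le\varepsilon_{M,j}^2$.

**H5** (Ratios). There are $C_1,C_2,C_3,C_4,C_4'\in(0,\infty)$ such that, wherever the conditioning events have positive probability,

$$p_j\le C_1q_j,\qquad C_2\,g_j\le f_j\le C_3\,g_j,\qquad C_4'\,\mathbf s_j\le\mathbf d^{q_j}\le C_4\,\mathbf s_j .$$

**Accumulation of errors.** Put $b_j=\delta_jB_r$ and $C_3'=\max\{1,C_3\}$. We keep the original constants

$$c_j=C_1\mathrm e^{5b_j}\Big(1+\sqrt L+\frac{C_3'\sqrt L}{C_4'}\Big),\qquad d_j=\frac{C_1C_3C_4}{C_2}\,\mathrm e^{4b_j}\Big(1+\sqrt{L|\bar{\mathsf V}|}\Big).$$

**Theorem 4.1.** *Under H1–H5, for $0\le j<J$,*

$$E_{j+1}\le\mathrm e^{4b_j}\big(E_j+8b_jL\min\{1,E_j\}\big)+c_j\varepsilon_{C,j}+d_j\varepsilon_{M,j}. \tag{7}$$

*Consequently,*

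$$\mathrm{KL}(p_J\,\|\,q_J)\le E_J\le\mathrm e^{(4+8L)AB_r}\Big(\varepsilon_0+\sum_{j=0}^{J-1}(c_j\varepsilon_{C,j}+d_j\varepsilon_{M,j})\Big). \tag{8}$$

See Section B.3 for the proof. The original statement follows at once.

**Corollary 4.2** (Theorem 5.1 of Anonymous, 2026). *Assume H1–H5 and $\mathbf s_j\le C_5\mathbf d^{p_j}$, and set $C_5'=\max\{1,C_5\}$. Then*

$$E_{j+1}\le(\mathrm e^{4b_j}+C_3'C_5'\mathrm e^{6b_j})E_j+4\sqrt2\,(1+C_3')\,b_jL\,\mathrm e^{6b_j}\sqrt{E_j}+c_j\varepsilon_{C,j}+d_j\varepsilon_{M,j}.$$

*If moreover $\varepsilon=\max\{\varepsilon_0,\max_j\varepsilon_{C,j},\max_j\varepsilon_{M,j}\}\le1$, then*

$$\mathrm{KL}(p_J\,\|\,q_J)\le\widetilde C_J\,\varepsilon^{2^{-J}},$$

*where $\widetilde C_J<\infty$ depends only on the ratio constants, $|\bar{\mathsf V}|$, $L$, $B_r$ and $(\delta_j)_{j<J}$. In particular, the divergence tends to zero with $\varepsilon$.*

*Proof.* In (7), use $\min\{1,E_j\}\le\sqrt{E_j}$ and $8\mathrm e^{4b_j}\le4\sqrt2(1+C_3')\mathrm e^{6b_j}$. In (8), use $\varepsilon\le\varepsilon^{2^{-J}}$ and take $\widetilde C_J=\mathrm e^{(4+8L)AB_r}\big(1+\sum_j(c_j+d_j)\big)$. □

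**Remark 4.3** (The order $\varepsilon$ is optimal). Take $L=1$, two tokens, $r=0$ and $0<\lambda\le1/4$. For all $j$, let $p_j=(2\lambda,1-2\lambda)$, $\mathbf s_j=q_j=(\lambda,1-\lambda)$ and $g_j=1$. The fitting errors vanish, and the ratio conditions hold with $C_1=C_5=2$ and all other constants equal to $1$. With $\kappa=(1-2\lambda)\log\frac{1-\lambda}{1-2\lambda}\in[0,\lambda]$, we have

$$\varepsilon=E_0=2\lambda\log2+\kappa,\qquad \mathrm{KL}(p_J\,\|\,q_J)=2\lambda\log2-\kappa\ge\varepsilon/7 .$$

Letting $\lambda\to0$ rules out any bound that is $o(\varepsilon)$. We make no claim of optimality for the prefactor in (8).

## A BACKGROUND AND RELATED WORK

### A.1 COMPARISON WITH THE CLOSEST ANALYSES

The algorithm, the error $E_j$ and the assumptions are due to Anonymous (2026), whose proof takes about ten pages (their Section D.4). From it we keep the idea of expanding the logarithm of a reweighted denoiser, and the treatment of the fitting errors by a change of measure and inequality (11) below. That part is shorter here only because (4) handles all the time integrals at once. The other steps are replaced.

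| Step | Original proof | This proof |
|---|---|---|
| From denoiser to output law | Girsanov's theorem for jump processes (Conforti et al., 2025) and data processing, giving KL | Jensen's inequality, giving both KL and TV |
| Values of target and model | TV between conditional laws, Pinsker, Cauchy–Schwarz, the KL chain rule and a singular time integral | One test function, in (9) |
| Change of denoiser in the normalizer | The ratio assumption with $C_5$ | Inequality (2), with no assumption |
| Iteration over phases | An induction that halves the exponent | A linear recursion |

Chemaou et al. (2026), a preprint on the same algorithm, state a different main result. Their Theorem 6.2 bounds total variation linearly in the cumulative errors, with a prefactor exponential in $LAB_r$. Linear accumulation of errors in total variation is therefore already known for IVT. That theorem assumes an $L^1$ initial error, a quadratic critic error, a KL distillation error of at most $\varepsilon_{M,j}^2$, a $\chi^2$ bound and a bounded critic. Its statement does not control the logarithmic error $E_j$, so it does not give the recursion of Corollary 4.2. The preprint also announces a complementary KL guarantee. We have not examined its appendices, and the table above refers only to the proof of Anonymous (2026).

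Qian et al. (2026) prove a stagewise total variation recursion for a related guidance scheme. There, the mismatch between the learned posterior and the posterior of the current output law remains as an additive term. Chen et al. (2026) bound the KL error of one step of Discrete Tilt Matching by an excess loss computed under the exact current tilt.

### A.2 BROADER RELATED WORK

Successive reward tilts were used for continuous models by Potaptchik et al. (2025) and Pachebat et al. (2025).

Formula (3) is the familiar description of masked diffusion as autoregressive generation in a random order. Applying Jensen's inequality to it is the usual derivation of the evidence lower bound (Uria et al., 2014; Hoogeboom et al., 2022; Ou et al., 2024; Zheng et al., 2024). Lavenant & Zanella (2025) and Liang et al. (2026) give related KL guarantees. The KL half of Lemma 2.1 is thus standard. What we exploit is that the bound holds sequence by sequence, so that the absolute value in $E_j$ also controls $\log_+(p_j/q_j)$.

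Bounds on total variation through the log-likelihood ratio, such as (2), are classical; see Sason & Verdú (2016). So are the two facts behind (9), namely the orthogonality property of conditional expectation and the use of a sign to compute an $L^1$ norm.

## B PROOFS

### B.1 PROOF OF LEMMA 2.1

Fix $x$ with $p(x)>0$. The reveal times are almost surely distinct. Factoring $p(x)$ into conditional probabilities in decreasing order of these times gives $p(x)=\prod_\ell\mathbf d^p(x^\ell\mid U_\ell(x))$. Put

$$S(x)=\sum_{\ell=1}^L\Big|\log\frac{\mathbf d^p(x^\ell\mid U_\ell(x))}{\mathbf s(x^\ell\mid U_\ell(x))}\Big|\in[0,\infty].$$

By (3) and Jensen's inequality,

$$\frac{q(x)}{p(x)}=\mathbb E\prod_{\ell=1}^L\frac{\mathbf s(x^\ell\mid U_\ell(x))}{\mathbf d^p(x^\ell\mid U_\ell(x))}\ge\mathbb E\,\mathrm e^{-S(x)}\ge\mathrm e^{-\mathbb ES(x)}.$$

Since $S(x)\ge0$, it follows that $\log_+(p(x)/q(x))\le\mathbb ES(x)$. Averaging over $x\sim p$ yields

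$$\langle p,\log_+(p/q)\rangle\le\|\log(\mathbf d^p/\mathbf s)\|_p .$$

The left-hand side is at least $\mathrm{KL}(p\,\|\,q)$, and by (2) it is at least $\mathrm{TV}(p,q)$. □

### B.2 PROOF OF LEMMA 3.1

Write $\omega=\mathrm e^b-\mathrm e^{-b}$ and $E=\|\log(\mathbf d^p/\mathbf s)\|_p$, which we may assume finite. Consider the test variable

$$G=\operatorname{sign}\big(f^p(U,Y)-f^q(U,Y)\big)\,\big(w(X)-f^q(U,Y)\big)\in[-\omega,\omega].$$

Conditioning on $(U,Y)$ shows that $\mathbb E_pG=\mathbb E_p|f^p-f^q|$ and $\mathbb E_qG=0$. The conditional mean of $G$ given $X$ is the same function of $X$ under both laws, so (2) gives

$$\|f^p-f^q\|_p=L\,(\mathbb E_pG-\mathbb E_qG)\le2\omega L\,\mathrm{TV}(p,q). \tag{9}$$

Let $Z=\langle\mathbf d^p,f^p\rangle$ and $Z'=\langle\mathbf s,f^q\rangle$ be the two normalizers. By both parts of (2),

$$|Z-Z'|\le\langle\mathbf d^p,|f^p-f^q|\rangle+|\langle\mathbf d^p-\mathbf s,f^q\rangle|\le\big\langle\mathbf d^p,\ |f^p-f^q|+\omega\,|\log(\mathbf d^p/\mathbf s)|\big\rangle .$$

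Hence $\|Z-Z'\|_p\le\|f^p-f^q\|_p+\omega E$ by (5).

All of $f^p,f^q,Z,Z'$ lie in $[\mathrm e^{-b},\mathrm e^b]$, where the logarithm is $\mathrm e^b$-Lipschitz. Therefore

$$\Big\|\log\Big(\frac{\mathbf d^p}{\mathbf s}\cdot\frac{f^p}{f^q}\cdot\frac{Z'}{Z}\Big)\Big\|_p\le E+\mathrm e^b\big(2\|f^p-f^q\|_p+\omega E\big)\le\mathrm e^{2b}E+4(\mathrm e^{2b}-1)L\,\mathrm{TV}(p,q),$$

where we used (9) and $\mathrm e^b\omega=\mathrm e^{2b}-1$. The inequality $\mathrm e^{2b}-1\le2b\,\mathrm e^{2b}$ finishes the proof. □

### B.3 PROOF OF THEOREM 4.1

Fix $j$ and drop it from $p_j,q_j,\mathbf s_j,\tilde{\mathbf s}_j,f_j,g_j,b_j,\varepsilon_{C,j},\varepsilon_{M,j}$. Write $\mathbf s^+=\mathbf s_{j+1}$.

**Splitting the error.** By H1 and H5, $p_{j+1}\le\mathrm e^{2b}p\le C_1\mathrm e^{2b}q$. We insert $\mathsf T_f\mathbf s$, the teacher that a perfect critic would produce. By (6), the triangle inequality and (5),

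$$E_{j+1}\le\mathrm e^{2b}\Big\|\log\frac{\mathsf T_{f^p}\mathbf d^p}{\mathsf T_f\mathbf s}\Big\|_p+C_1\mathrm e^{2b}\Big\|\log\frac{\mathsf T_f\mathbf s}{\mathbf s^+}\Big\|_q. \tag{10}$$

These logarithms are almost surely finite. Indeed, at $\mathbb P_q$-almost every context, $\mathbf d^q$, $\mathbf s$ and $\tilde{\mathbf s}$ have the same support by H5, and $\mathbf s^+$ is positive on it by H4. The bounds on $g$ below are used only on this support.

Since $f=f^q$, Lemma 3.1 applies to the first term of (10). Lemma 2.1 gives $\mathrm{TV}(p,q)\le\min\{1,E_j\}$, so this term is at most $\mathrm e^{4b}(E_j+8bL\min\{1,E_j\})$.

**The fitting errors.** For the second term of (10), write

$$\frac{\mathsf T_f\mathbf s}{\mathbf s^+}=\frac fg\cdot\frac{\langle\mathbf s,g\rangle}{\langle\mathbf s,f\rangle}\cdot\frac{\tilde{\mathbf s}}{\mathbf s^+}.$$

We have $\mathrm e^{-b}/C_3\le g\le\mathrm e^b/C_2$ by H5, and $\|f-g\|_q\le\sqrt L\,\varepsilon_C$ by H3 and (5). Since $\Psi\ge0$, we also have

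$$v\,|\log(v/v')|\le\Psi(v,v')+|v-v'|. \tag{11}$$

For the first factor, $f\ge\mathrm e^{-b}$, so (11) and H3 give

$$\|\log(f/g)\|_q\le\mathrm e^b(1+\sqrt L)\,\varepsilon_C. \tag{12}$$

In the second factor, both brackets are at least $\mathrm e^{-b}/C_3'$. Using $\mathbf s\le\mathbf d^q/C_4'$ and (5),

$$\Big\|\log\frac{\langle\mathbf s,g\rangle}{\langle\mathbf s,f\rangle}\Big\|_q\le C_3'\mathrm e^b\,\big\|\langle\mathbf s,|f-g|\rangle\big\|_q\le\frac{C_3'}{C_4'}\,\mathrm e^b\sqrt L\,\varepsilon_C. \tag{13}$$

For the third factor, $\mathbf d^q\le C_4\mathbf s=C_4\,\tilde{\mathbf s}\,\langle\mathbf s,g\rangle/g\le(C_3C_4/C_2)\,\mathrm e^{2b}\,\tilde{\mathbf s}$. Summing (11) over the vocabulary and applying Cauchy–Schwarz gives

$$\langle\tilde{\mathbf s},|\log(\tilde{\mathbf s}/\mathbf s^+)|\rangle\le\mathrm{KL}(\tilde{\mathbf s}\,\|\,\mathbf s^+)+\sqrt{|\bar{\mathsf V}|}\;|\tilde{\mathbf s}-\mathbf s^+|_2 .$$

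Hence, by (5) and H4,

$$\|\log(\tilde{\mathbf s}/\mathbf s^+)\|_q\le\frac{C_3C_4}{C_2}\,\mathrm e^{2b}\Big(1+\sqrt{L|\bar{\mathsf V}|}\Big)\varepsilon_M. \tag{14}$$

The right-hand sides of (12)–(14), summed and multiplied by $C_1\mathrm e^{2b}$, equal $\mathrm e^{-2b}c_j\varepsilon_C+d_j\varepsilon_M$. This proves (7).

**Iteration.** Since $1+8b_jL\le\mathrm e^{8b_jL}$, inequality (7) implies

$$E_{j+1}\le\mathrm e^{(4+8L)b_j}E_j+c_j\varepsilon_{C,j}+d_j\varepsilon_{M,j}.$$

Unrolling this recursion with $E_0\le\varepsilon_0$ and $\sum_jb_j=AB_r$ gives the second inequality in (8). The first is Lemma 2.1. □
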